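# A Short Convergence Proof for Adaptive Random Block Coordinate Descent under the $n$-Sided PL Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Chao and Etesami proposed two adaptive block coordinate methods, IA-RBCD and A-RBCD, for general-sum games in which each loss satisfies the Polyak–Łojasiewicz (PL) inequality in its owner's variable. The first method uses exact best responses and the second approximates them. We prove the convergence theorem for both by one short, self-contained argument. The main observation is that the adaptive direction equals $q+Pq$, where $q$ estimates the gradient of the Nash gap and $P$ is an orthogonal projection. This identity holds for inexact data too, so the two methods never have to be compared. It also improves the guaranteed decrease in the adaptive case from order $\alpha^2$ to order $\alpha$, where $\alpha$ is the step size. The printed statements omit a factor $1/n$ and an accuracy condition, both of which appear in the original appendix. We include them and show by examples that neither can be dropped.

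## 1 Introduction

Consider a game in which player $i\in[n]$ chooses $x_i\in\mathbb R^{d_i}$ and pays $f_i(x_1,\dots,x_n)$. A point $x^\star$ is a Nash equilibrium (NE) if
$$f_i(x_i^\star,x_{-i}^\star)\le f_i(y,x_{-i}^\star)\qquad\text{for all } i\in[n],\ y\in\mathbb R^{d_i}.$$

Chao and Etesami [2] study smooth, possibly nonconvex games under a playerwise PL inequality, which they call the $n$-sided PL condition. Their algorithms choose among three directions at each step. Their main result says that the Nash gap contracts in expectation in the first two cases and, under a Łojasiewicz inequality, decays polynomially in the third. They state it for exact best responses [2, Theorem 3.5] and again for approximate ones [2, Theorem 3.9].

Their proof has three stages.

1. It establishes smoothness of the gap from an error bound, stability of best responses, and a Danskin-type lemma.
2. It analyzes the exact method by interpolating between two values of a quadratic in the adaptive coefficient.
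3. It couples the approximate method to an ideal one. This requires perturbation bounds for the inner products, their ratio and the case test, followed by several remainder estimates.

> *Can the approximate method be analyzed directly, with the exact method as its zero-error case?*

It can, by means of three observations.

- Applying the PL inequality near one fixed best response gives a quadratic expansion of the gap (Lemma 3.1). There is no need to follow best responses as they move.
- The error caused by an approximate best response is the gradient of that player's gap at the approximate response. It is therefore controlled by function values (Lemma 3.2).
- The adaptive direction is $q+Pq$, and the test that selects it gives a lower bound on $\|q\|$ by Pythagoras' theorem.

All three cases of both algorithms then follow from a single descent inequality. No result of [2] or of any other paper is used in the proof.

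Two assertions in the printed theorems are false, and we prove their corrected forms. The Case 1 rate must depend on $n$, as it does in the proof in [2, Appendix D.4]. Case 3 of the approximate method needs an accuracy condition, such as the one in [2, Appendix D.9]. Section 3.3 compares the statements, and Section 4 gives the counterexamples.

### 1.1 Related Work

**Gap functions and inexact descent:** The algorithms, and the choice of the gap as Lyapunov function, come from [2], whose proof is the only earlier one we know. The gap itself goes back to Nikaidô and Isoda [6]. Raghunathan, Cherian and Jha [10] analyze descent on a variant of it, allowing relative gradient errors. Our one-step estimate in Case 3 is the usual descent lemma for biased gradients; see Ajalloeian and Stich [1].

**PL condition in optimization:** Linear convergence of gradient descent under the PL inequality is due to Polyak [8]. Karimi, Nutini and Schmidt [5] treat random coordinate descent, error bounds and quadratic growth. Smoothness of PL value functions is due to Sanjabi, Razaviyayn and Lee [12] and Nouiehed et al. [7], who argue through stability of minimizers. Lemma 3.1 is a direct proof of the form needed here. It bounds the value function by the PL inequality at an approximate minimizer, a device that Rankawat et al. [11] use to build a computable gap for min-max problems.

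Bounding a gradient error by a function-value error, as in Lemma 3.2, is familiar from the inexact oracles of Devolder, Glineur and Nesterov [3]. For the scalar recursion in Case 3, [2] cites Fatkhullin et al. [4]. We solve it by the classical device of taking negative powers [9].

## 2 $n$-sided PL Condition

**Notations:** The norm is Euclidean, $x_{-i}$ collects the blocks of $x$ other than $x_i$, and $\nabla_i$ is the gradient in block $i$. We write $g(x):=(\nabla_1f_1(x),\dots,\nabla_nf_n(x))$.

### 2.1 Definitions and Assumptions

The following two assumptions are those of [2] and hold throughout.

**Assumption 2.1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz. In particular,
$$|f_i(x+u)-f_i(x)-\langle\nabla f_i(x),u\rangle|\le \tfrac L2\|u\|^2 .$$

**Assumption 2.2 ($n$-sided $\mu$-PL condition).** The minimum $\phi_i(x):=\min_y f_i(y,x_{-i})$ is always attained. For some $\mu>0$, the gaps $V_i:=f_i-\phi_i\ge0$ satisfy
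$$\|\nabla_if_i(x)\|^2\ge2\mu V_i(x)\qquad\text{for all } i \text{ and } x.$$

Set $F:=\sum_if_i$ and $G_F:=\sum_i\phi_i$. The *Nash gap* $V:=F-G_F=\sum_iV_i$ vanishes exactly at the NE, and
$$\|g(x)\|^2\ge2\mu V(x).\tag{1}$$
We take $\mu\le L$, which is automatic unless $V\equiv0$ (see Appendix A). Define
$$L':=L+L^2/\mu,\qquad K:=L+L',\qquad M:=nK.$$

**Definition 2.3.** Let $\theta\in[1,2)$, $\nu>0$ and $\rho:=(2-\theta)/\theta$. The gap is *$(\theta,\nu)$-PL at $x$* if $\|\nabla V(x)\|^\theta\ge(2\nu)^{\theta/2}V(x)$, that is,
$$\|\nabla V(x)\|^2\ge2\nu V(x)^{1+\rho}.\tag{2}$$

## 3 Algorithms and Convergence Analysis

The two lemmas and the theorem of this section are proved in Appendix B.

### 3.1 Smoothness of the gap

**Lemma 3.1.** *Each $\phi_i$ is differentiable, and $\nabla\phi_i(x)=\nabla f_i(x_i^*,x_{-i})$ for every best response $x_i^*$ to $x_{-i}$. Moreover, for all $x$ and $u$,*
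$$|V_i(x+u)-V_i(x)-\langle\nabla V_i(x),u\rangle|\le\tfrac K2\|u\|^2.\tag{3}$$
*Consequently $V$ satisfies the same inequality with $M$ in place of $K$.*

### 3.2 Adaptive random BCD with exact or approximate best responses

Both algorithms of [2] have the following form, with parameters $\alpha>0$, $\gamma\in[0,1)$ and $C>0$.

> **One iteration, from $x=x^t$.**
>
> 1. Obtain an estimate $w$ of $\nabla G_F(x)$.
> 2. Put $g=g(x)$ and $h_i=w_i-\nabla_i(F-f_i)(x)$ for $i\in[n]$.
> 3. With $A=\langle g,h\rangle$, $B=\|h\|^2$ and $D=\|g\|^2$, choose
> $$v=\begin{cases}g&\text{if }A\le\gamma D&\text{(Case 1)},\\ g+(A/B-2)h&\text{if }A>\gamma D\text{ and }(B-A)^2\ge CA^2&\text{(Case 2)},\\ g-h&\text{otherwise}&\text{(Case 3)}.\end{cases}$$
> 4. Draw $i\in[n]$ uniformly and independently of the past. Obtain $x^{t+1}$ by replacing $x_i$ with $x_i-\alpha v_i$.

**IA-RBCD** takes $w=\nabla G_F(x)$.

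**A-RBCD** uses $2C$ in place of $C$ in the test. For each $i$ it runs $T'\ge1$ steps of $y\leftarrow y-\beta\nabla_if_i(y,x_{-i})$ from $y=x_i$, where $0<\beta\le1/L$. Writing $z^i=(y,x_{-i})$ for the resulting point, it takes $w=\sum_i\nabla f_i(z^i)$.

Define
$$\delta:=0\ \text{ for IA-RBCD},\qquad \delta:=\sqrt{(M/\mu)(1-\mu\beta)^{T'}}\ \text{ for A-RBCD}.$$

**Lemma 3.2.** *Both algorithms satisfy $\|w-\nabla G_F(x)\|\le\delta\|g(x)\|$.*

**Theorem 3.3.** *Let $c:=\min\{1,C\}$. The following hold for both algorithms.*

- *In Case 1, if $\alpha M+2\delta\le1-\gamma$, then*
$$\mathbb E[V(x^{t+1})\mid x^t]\le\Big(1-\frac{(1-\gamma)\mu\alpha}{n}\Big)V(x^t).$$

- *In Case 2, if $\alpha\le1/(2M)$ and $\delta\le\sqrt c/8$, then*
$$\mathbb E[V(x^{t+1})\mid x^t]\le\Big(1-\frac{c\mu\alpha}{n}\Big)V(x^t).$$

- *In Case 3, suppose that $\alpha\le1/M$ and that $x=x^t$ satisfies*
$$2\delta^2\|g(x)\|^2\le\|\nabla V(x)\|^2,\tag{4}$$
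*which is automatic for IA-RBCD. Then*
$$\mathbb E[V(x^{t+1})\mid x^t]\le V(x^t)-\frac{\alpha}{4n}\|\nabla V(x^t)\|^2 .$$
*Furthermore, let $\Omega_k$ be the event that $x^t,\dots,x^{t+k}$ all fall in Case 3 and satisfy (2) and (4). Then*
$$\mathbb E\big[V(x^{t+k})\mathbf 1_{\Omega_k}\mid x^t\big]\le\frac{V(x^t)}{\big(1+\frac{\alpha\nu\rho}{2n}V(x^t)^\rho\,k\big)^{\theta/(2-\theta)}}.\tag{5}$$

The indicator in (5) is needed because the sequence of cases is random. It disappears when the conditions are assumed to hold on every run.

### 3.3 Recovering the original statements

**Parameters.** For IA-RBCD we have $\delta=0$. The step sizes allowed in [2, Theorem 3.5] are $\alpha\le(1-\gamma)/M$, $\alpha\le c/(2M)$ and $\alpha\le1/M$ in the three cases. Theorem 3.3 covers all of them.

For A-RBCD, [2, Theorem 3.9] takes $\alpha$ sufficiently small and $T'\ge C'\log(1/\alpha)/\log\frac1{1-\mu\beta}$, with an unspecified constant $C'$. We may take $C'=3$ and
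$$\alpha\le\min\Big\{\frac\mu M,\ \frac{1-\gamma}{M+2},\ \frac c{2M},\ \frac{\sqrt c}8\Big\}.$$
Then $\delta^2\le(M/\mu)\alpha^3\le\alpha^2$, so every parameter condition in Theorem 3.3 other than (4) holds. This threshold replaces the list in [2, Appendix D.9].

**Case 1.** The printed factor is $1-(1-\gamma)\mu\alpha/2$. It equals ours for $n=2$ and is false for large $n$ (Example 4.1). The proofs in [2] arrive at $1-(1-\gamma)\mu\alpha/(2n)$, so our guaranteed decrease is twice theirs. The Case 1 argument does not use $\gamma\ge0$, so it also gives the corresponding result for plain random BCD [2, Theorem 3.3].

**Case 2.** If $\alpha\le c/(2M)$, then $c/n\ge2K\alpha$, and our factor is at most $1-2K\mu\alpha^2$. This implies both printed factors, $1-K\mu\alpha^2/2$ and $1-K\mu\alpha^2/4$.

**Case 3.** We obtain monotonicity in expectation and the rate $\mathcal O(k^{-\theta/(2-\theta)})$. When the rate is written as $\mathcal O(V(x^t)/k^{\theta/(2-\theta)})$, the implied constant depends on $V(x^t)$, as it does in the explicit bounds of [2].

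For A-RBCD, the detailed statement in [2, Appendix D.9] assumes $\alpha\le\|\nabla V(x^t)\|/(12\|g(x^t)\|)$. Since $\delta\le\alpha$, that assumption implies (4). The main text of [2] omits it, but some such condition is necessary (Example 4.2).

**Remark 3.4.** We require (2) only at the iterates. Requiring it everywhere would force $V\equiv0$ and make every rate trivially true, with or without (4). Indeed, (2) and Lemma A.1 would give $2\nu V^{1+\rho}\le\|\nabla V\|^2\le2MV$, so $V$ would be bounded. But Lemma 3.1 would also give $V(x+\nabla V(x)/M)\ge V(x)+\nu V(x)^{1+\rho}/M$. Iterating this from a point with $V>0$ makes $V$ unbounded.

## 4 Examples

These examples justify the two corrections. They play no part in the proof of Theorem 3.3.

**Example 4.1 (The factor $1/n$ is necessary).** Let $f_i(x)=x_i^2/2$ with $x_i\in\mathbb R$. Then $L=\mu=1$, $V=\|x\|^2/2$ and $g=x$. Also $h=rx$, where $r=0$ for IA-RBCD and $r=(1-\beta)^{T'}$ for A-RBCD. Once $r\le\gamma$, every step is in Case 1, and
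$$\mathbb E[V(x^{t+1})\mid x^t]=\Big(1-\frac{\alpha(2-\alpha)}n\Big)V(x^t).$$
If $n\ge4/(1-\gamma)$, this factor exceeds $1-(1-\gamma)\alpha/2$ for every $\alpha>0$.

**Example 4.2 (Case 3 of A-RBCD needs an accuracy condition).** Take two scalar players, put $s=x_2-x_1$, and let
$$f_1=\tfrac12s^2,\qquad f_2=s^2+\psi(x_2),\qquad \psi(y)=\begin{cases}\tfrac32y^2,&y\le1,\\ 3y-\tfrac32,&y\ge1.\end{cases}$$
Each loss is strongly convex in its owner's variable. The assumptions hold with $\mu=1$ and $L=6$, and the origin is the unique NE.

On the region $\{x_1>5/2,\ x_2>1\}$, the best responses are $x_2$ and $x_1-3/2$. Hence, on this region,
$$V_1=\tfrac12s^2,\qquad V_2=(s+\tfrac32)^2,\qquad V=\tfrac32(s+1)^2+\tfrac34 .$$
The inner loops multiply the two distances to the best responses by $r_1=(1-\beta)^{T'}$ and $r_2=(1-2\beta)^{T'}$. Therefore
$$g-h=\nabla F-w=\big[(1-r_1)s+(1-r_2)(2s+3)\big]\,(-1,1).\tag{6}$$
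Put $\varepsilon=r_1-r_2\in(0,1)$.

At $x=(4,3)$ we have $g=(1,1)$ and $g-h=\varepsilon(-1,1)$, so $A=D=2$ and $B=2+2\varepsilon^2$. This is Case 3 whenever $\varepsilon^4<2C$, and hence for all large $T'$. Either block update moves $s$ from $-1$ to $-1-\alpha\varepsilon$. So $V$ *increases* by $\frac32\alpha^2\varepsilon^2$, for every $\alpha\in(0,1]$.

The rate also fails without (4). The bracket in (6) vanishes at some $s_0\in(-3/2,-1)$. At $(4,4+s_0)$ we have $A=B=D>0$, so the algorithm is in Case 3 and never moves. There $V>0$ and $\nabla V\ne0$. Thus (2) holds at every iterate for a suitable $\nu$, although the gap does not decay.

## 5 Conclusion

The convergence guarantees for IA-RBCD and A-RBCD follow from one descent inequality once the adaptive direction is written as $q+Pq$. The proof needs no error bound, quadratic growth, stability of best responses, or comparison with an ideal iterate. It gives the three-case theorem of [2], with two necessary corrections, and improves the contraction factors proved there in Cases 1 and 2.

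# Appendix

## A Technical Lemma

We record the standard descent estimate.

**Lemma A.1.** *Let $\varphi\ge0$ satisfy $\varphi(x+u)\le\varphi(x)+\langle\nabla\varphi(x),u\rangle+\frac\ell2\|u\|^2$ for all $x,u$. Then, for $0<\beta\le1/\ell$,*
$$\varphi(x-\beta\nabla\varphi(x))\le\varphi(x)-\tfrac\beta2\|\nabla\varphi(x)\|^2\qquad\text{and}\qquad\|\nabla\varphi(x)\|^2\le2\ell\varphi(x).$$

*Proof.* For the first inequality take $u=-\beta\nabla\varphi(x)$. For the second, set $\beta=1/\ell$ in the first and use $\varphi\ge0$. ∎

Applied to $V_i(\cdot,x_{-i})$ with $\ell=L$, the lemma gives $2\mu V_i\le\|\nabla_if_i\|^2\le2LV_i$. So $\mu\le L$ unless $V\equiv0$.

## B Technical Proofs

### B.1 Proof of Lemma 3.1

Let $z=(x_i^*,x_{-i})$, so that $f_i(z)=\phi_i(x)$ and $\nabla_if_i(z)=0$. The PL inequality and smoothness give
$$0\le V_i(z+u)\le\frac1{2\mu}\|\nabla_if_i(z+u)\|^2\le\frac{L^2}{2\mu}\|u\|^2 .$$
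Since $\phi_i$ does not depend on block $i$, we have $\phi_i(x+u)=\phi_i(z+u)=f_i(z+u)-V_i(z+u)$. Expanding $f_i$ at $z$ yields
$$|\phi_i(x+u)-\phi_i(x)-\langle\nabla f_i(z),u\rangle|\le\Big(\frac L2+\frac{L^2}{2\mu}\Big)\|u\|^2=\frac{L'}2\|u\|^2 .$$
Thus $\phi_i$ is differentiable at $x$ with gradient $\nabla f_i(z)$. Subtracting this expansion from that of $f_i$ at $x$ gives (3). ∎

### B.2 Proof of Lemma 3.2

Only A-RBCD needs an argument. By Lemma A.1 for $V_i(\cdot,x_{-i})$ and the PL inequality, each inner step multiplies $V_i$ by at most $1-\mu\beta$. Hence $V_i(z^i)\le(1-\mu\beta)^{T'}V_i(x)$.

The points $z^i$ and $x$ differ only in block $i$, so $\nabla\phi_i(z^i)=\nabla\phi_i(x)$. Therefore
$$w-\nabla G_F(x)=\sum_i\nabla V_i(z^i).$$
By (3), Lemma A.1 applies to $V_i$ on the whole space with $\ell=K$. Together with the Cauchy–Schwarz inequality and (1), it gives
$$\|w-\nabla G_F(x)\|^2\le n\sum_i2KV_i(z^i)\le2M(1-\mu\beta)^{T'}V(x)\le\delta^2\|g(x)\|^2 .\qquad∎$$

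### B.3 Proof of Theorem 3.3

Write $x=x^t$, $p=\nabla V(x)$ and $q=g-h=\nabla F(x)-w$. Lemma 3.2 says that $\|p-q\|\le\delta\|g\|$. Apply Lemma 3.1 to each of the $n$ possible block updates and average:
$$\mathbb E[V(x^{t+1})\mid x^t]\le V(x)-\frac\alpha n\Delta,\qquad\Delta:=\langle p,v\rangle-\frac{\alpha M}2\|v\|^2 .$$
Each one-step claim is a lower bound on $\Delta$.

**Case 1:** Here $v=g$ and $\langle q,g\rangle=D-A\ge(1-\gamma)\|g\|^2$. By (1),
$$\Delta\ge\Big(1-\gamma-\delta-\frac{\alpha M}2\Big)\|g\|^2\ge\frac{1-\gamma}2\|g\|^2\ge(1-\gamma)\mu V(x).$$

**Case 2:** Since $A>\gamma D\ge0$, we have $h\ne0$. Let $P$ be the orthogonal projection onto the line spanned by $h$. Then
$$Pg=\frac ABh,\qquad Pq=\frac{A-B}Bh,\qquad v=q+Pq .$$
In both algorithms the test implies $(B-A)^2\ge CA^2$, that is, $\|Pq\|^2\ge C\|Pg\|^2$. The vectors $q$ and $g$ have the same component orthogonal to $h$. Pythagoras' theorem therefore gives
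$$\|q\|^2\ge c\|g\|^2 .$$
In particular, $\|p-q\|\le\delta\|g\|\le\|q\|/8$. From $v=q+Pq$ we also get
$$\langle q,v\rangle=\|q\|^2+\|Pq\|^2,\qquad\|v\|^2=\|q\|^2+3\|Pq\|^2\le4\|q\|^2 .$$
Using $\alpha M\le1/2$ and (1),
$$\Delta\ge\Big(\langle q,v\rangle-\tfrac14\|v\|^2\Big)-\|p-q\|\,\|v\|\ge\tfrac34\|q\|^2-\tfrac14\|q\|^2\ge\tfrac c2\|g\|^2\ge c\mu V(x).$$

**Case 3:** Here $v=q$. By $\alpha M\le1$ and (4),
$$\Delta\ge\langle p,q\rangle-\tfrac12\|q\|^2=\tfrac12\|p\|^2-\tfrac12\|p-q\|^2\ge\tfrac14\|p\|^2 .$$

It remains to prove (5). Put $a=\alpha\nu/(2n)$, $W_j=V(x^{t+j})\mathbf 1_{\Omega_j}$ and $m_j=\mathbb E[W_j\mid x^t]$. The event $\Omega_j$ is determined by $x^t,\dots,x^{t+j}$ and contains $\Omega_{j+1}$. So the one-step bound and (2) give
$$\mathbb E[W_{j+1}\mid x^t,\dots,x^{t+j}]\le W_j-aW_j^{1+\rho}.$$
By Jensen's inequality, $m_{j+1}\le m_j-am_j^{1+\rho}$.

If $m_k=0$, there is nothing to prove. Otherwise $V(x^t)=m_0\ge\dots\ge m_k>0$, and convexity of $m\mapsto m^{-\rho}$ gives, for $j<k$,
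$$m_{j+1}^{-\rho}\ge m_j^{-\rho}+\rho\,m_j^{-\rho-1}(m_j-m_{j+1})\ge m_j^{-\rho}+a\rho .$$
Summing yields $m_k^{-\rho}\ge V(x^t)^{-\rho}+a\rho k$, which is (5). ∎
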